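# Feedback Memory and the Detection Boundary for Causal Mechanism Changes in Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in the causal mechanism of a discrete time series can be sought in $K$ segments, one for each configuration of the target's parents. We ask how well these segments can be pooled when past values of the target influence which segment receives the next sample. The answer depends on the number $m$ of bits held by the feedback loop through the target. The total evidence necessary and sufficient for detection is of order $\sqrt K+\min(m,K)$. Feedback therefore costs only a constant factor up to $\sqrt K$ bits, and removes the benefit of pooling at $K$ bits. Our test runs in linear time and needs no stationarity or mixing. The lower bound shows that feedback without a change can exactly imitate a change without feedback. For recurrent parent processes, we also determine the minimax window length for every $m$, up to absolute constants.

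## 1 INTRODUCTION

Change point detection asks whether the law of a time series has shifted. In a multivariate system, the relevant law is often the **causal mechanism** of one component, that is, its conditional distribution given its parents.

Gao et al. (2025) study this problem in their Mechanism-Shift structural causal model (SCM). They divide the target into *time series segments*, one per parent configuration, and search each segment separately. With $K$ configurations, a segment has only about $T/K$ of the $T$ samples. They leave more efficient aggregation of the segments to future work.

For independent data, pooling $K$ comparisons typically requires total evidence of order $\sqrt K$. Segments are different. The target may be an ancestor of its own parents, so the contents of a segment can decide whether it is visited again. A system that returns only to configurations with unusually high outcomes will show regression to the mean, which looks like a mechanism change.

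To do this, however, the system must remember those outcomes. A discrete SCM with finite lag has finite memory, which can be read from its graph. This leads to our question: **how much memory does a feedback loop need in order to imitate a mechanism change?**

Our contributions are as follows:

- We give a test that pools the segments under arbitrary $m$-bit feedback and detects evidence of order $\sqrt K+\min(m,K)$. The usual description-length correction would give $\sqrt{Km}$ for $1\le m\le K$.
- We prove a matching lower bound, including the dependence on the error level. It holds even when the whole feedback loop is observed.
- We determine the minimax window length for recurrent parents. For a change of fixed small size, it is of order $K^{6/7}+K^{3/4}\min(m,K)^{1/4}$.

## 2 RELATED WORK

Invariance of a mechanism over time is tested in linear models by Pfister et al. (2019) and Huang et al. (2024). Massiani et al. (2025) derive conditional tests for sequentially generated data from confidence bounds for learning algorithms. Our main interest is in windows too short to learn the mechanism.

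With independent samples, the problem is a form of conditional independence testing. Canonne et al. (2018) found its sample complexity for two binary variables and $K$ strata under total variation. Seyfried et al. (2025) treated conditional mutual information, up to logarithmic factors. These are the closest results. The exponents $7/8$ and $6/7$ in Theorem 4.3 appear there, and our moment-matching construction follows Canonne et al. What we add is the exact range of feedback over which those rates survive, and the optimal rate beyond that range.

Feedback is known to obstruct identification in short panels (Bonhomme et al., 2023). Work on memory-constrained testing, such as Managoli and Prabhakaran (2026), limits the memory of the tester. Here the limit is on the system that produces the data. We know of no earlier detection boundary in terms of this quantity.

Several tools are borrowed. Our first statistic uses the cross-products of Mantel and Haenszel (1959), and our second follows universal inference (Wasserman et al., 2020). Paying for adaptivity by counting bits follows Dwork et al. (2015). Inner products on large rectangles are central to the Gap-Hamming problem (Chakrabarti and Regev, 2012). Lemma A.3 is an upper-tail bound in that setting, proved with the convexity argument of Kővári, Sós and Turán (1954).

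## 3 POOLING TIME SERIES SEGMENTS UNDER FEEDBACK

### 3.1 Preliminaries

Let $X^1,\dots,X^n$ be component series with finite domains $\mathcal X_i$, generated by
$$X^i_t=f_{i,t}(\mathrm{PA}(X^i_t),\epsilon^i_t).$$
Parents have lags in $\{1,\dots,\tau\}$. The noises are independent of each other and of the initial values. Let $\mathcal F_t$ be generated by the initial values and the noises up to time $t$.

The target $Y=X^1$ is binary. Its *union parent set* contains every lagged variable that is a parent of $Y$ at some time. Let $Z_t\in[K]$ be the configuration of this set, and write
$$\Pr(Y_t=1\mid\mathcal F_{t-1})=p_t(Z_t).$$
Segment $z$ is the subsequence $(Y_t:Z_t=z)$.

**Definition 3.1 (Feedback memory).** Draw an edge $i\to j$ if some lag of $X^i$ is ever a parent of $X^j$. The *loop* $\mathcal L$ is the set of components on closed directed walks through $Y$. It is empty if $Y$ lies on no cycle. The *feedback memory* is
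$$\tau\sum_{i\in\mathcal L}\log_2|\mathcal X_i|.$$
The class $\mathcal M(K,m)$ contains all models with at most $K$ configurations and memory at most $m$.

For binary series, $m=n\tau$ is always a valid bound. Components outside the loop contribute nothing, however many there are.

A *window* consists of six consecutive blocks $I_1,\dots,I_6$, each of length $w$. Suppose that $p_t=p$ on the first three blocks and $p_t=q$ on the last three. The null hypothesis is $p=q$. Put $\Delta_z=p(z)-q(z)$, and let $N_b(z)$ count the visits to $z$ in $I_b$.

**Definition 3.2 (Evidence).** The evidence in a window is
$$\mathcal E=\sum_z N_*(z)\Delta_z^2,\qquad N_*=\min\{N_1\vee1,\,N_2,\,N_3,\,N_4,\,N_5,\,N_6\vee1\}.$$

The relative Pearson divergence used by Gao et al. equals $\alpha^2\Delta_z^2/(2r(1-r))$ on segment $z$, where $r=(1-\alpha)p(z)+\alpha q(z)$. For probabilities bounded away from $0$ and $1$, the evidence is thus comparable to the sum of these divergences weighted by sample size.

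**Assumptions.** A test knows the domains, the union parent set, and the bounds $K$ and $m$. It may observe all components. The other mechanisms are unknown and may change at any time.

## 4 SIX-BLOCK ALGORITHM

**Overview of Algorithm 1.** Segment means are biased when the number of visits depends on the outcomes. We therefore use cross-products of sums and counts, which need no division by a block's own count. A separate *pilot* block sets the scale of each segment. When $m>K$, we switch to a statistic whose validity does not depend on memory.

Throughout, $H=\min(K,w)$ and $L=\log(80/\delta)$.

> **Algorithm 1: Six-block test at level $\delta$**
>
> **If $m\le K$:**
>
> 1. For each pilot $b\in[6]$, choose four *working* blocks: the other two in its half, and the two nearest the center in the opposite half. Call them $i<i'\le3<j<j'$.
> 2. Put $\nu(z)=N_b(z)\vee1$. For each working block $c$, let $M_c(z)=\min(N_c(z),\nu(z))$. Let $S_c(z)$ be the sum of the first $M_c(z)$ outcomes at $z$ in $I_c$.
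> 3. Compute
> $$U_b=\sum_z\frac{(S_iM_j-S_jM_i)(S_{i'}M_{j'}-S_{j'}M_{i'})}{\nu^3}(z).$$
> 4. Reject if $\max_bU_b>h:=8m+12L+2\sqrt{HL}$.
>
> **If $m>K$:**
>
> 5. Let $\bar y_b(z)$ be the mean outcome at $z$ in $I_b$, or $1/2$ if there is none. For $b\in\{3,5\}$, put
> $$g_b(z,r)=2N_b(z)\big[(\bar y_b(z)-r)^2-(\bar y_b(z)-\bar y_{b-1}(z))^2\big].$$
> 6. Reject if $V:=\sum_z\min_{r\in[0,1]}\max\{0,g_3(z,r),g_5(z,r)\}>2K+L$.

### 4.1 Theoretical Guarantees

Theorems 4.1 and 4.2 identify the detection boundary as
$$\rho=\sqrt{HL}+\min(m,H)+L.$$
Theorem 4.3 gives the minimax window length. In the lower bounds, the observed series is the window. All proofs are in the appendix.

**Theorem 4.1.** *Let $\delta\in(0,1)$. For every model in $\mathcal M(K,m)$, Algorithm 1 rejects with probability at most $\delta$ if $p=q$. For all $p,q$,*
$$\Pr(\text{no rejection and }\mathcal E\ge500\rho)\le\delta.$$

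The guarantee uses the visits that actually occurred, so it needs no mixing assumption.

To search a series of length $T$, run the test on all windows at level $\delta/T^2$. By a union bound, with probability at least $1-\delta$ every rejected window contains a change of the target's mechanism. On the same event, every window with constant halves and sufficient evidence is rejected. The number of changes need not be known.

**Theorem 4.2.** *There is an absolute $c>0$ with the following property. Let $\delta\le1/16$ and $w\ge L$. Every test of level $\delta$ on $\mathcal M(K,m)$ has power at most $1/2$ against some model in $\mathcal M(K,0)$ whose evidence is deterministic and at least $c\rho$.*

At a fixed level and with $w\ge K$, there are three regimes:

| Feedback memory | Evidence necessary and sufficient |
|---|---|
| $m\le\sqrt K$ | $\sqrt K$, as without feedback |
| $\sqrt K\le m\le K$ | $m$ |
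| $m\ge K$ | $K$ |

In particular, vanishing average evidence per segment can suffice exactly when $m=o(K)$.

We now measure the change by a population quantity. Call a model *$D$-separated* if there are an integer $\ell\ge1$ and weights $\omega_z\ge0$, with $\sum_z\omega_z\le1$, such that
$$\Pr(Z_{t+\ell}=z\mid\mathcal F_{t-1})\ge\omega_z\quad\text{for }t,t+\ell\text{ in the same block},\qquad \frac1\ell\sum_z\omega_z\Delta_z^2\ge D.$$
For example, if each regime is an ergodic Markov chain, one can take $\omega_z$ to be half the smaller stationary probability of $z$, with $\ell$ large enough.

**Theorem 4.3.** *There are absolute constants $c,C,D_0>0$ such that the following holds for all $K\ge1$, $m\ge0$ and $0<D\le D_0$. Put*
$$\psi=\min\Big\{\frac{K^{7/8}}{D},\frac{K^{6/7}}{D^{8/7}}\Big\}+\frac{K^{3/4}\min(m,K)^{1/4}}{D}.$$
*Consider testing $p=q$ against $D$-separation within $\mathcal M(K,m)$.*

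*(a) If $w\ge C\psi$, Algorithm 1 with $\delta=1/16$ has both error probabilities at most $1/4$.*

*(b) If $w\le c\psi$, no test does. This remains true if the alternatives have no feedback and have IID parents in each half.*

For fixed $D$, the independent-data rate $K^{6/7}$ survives up to $m\asymp K^{3/7}$. The required length then grows as $K^{3/4}m^{1/4}$ until it is linear in $K$.

### 4.2 Computational Complexity Analysis

Given the configurations, each pilot requires one pass through the window. Each term of $V$ minimizes the maximum of two quadratics and zero, which takes constant time. One window therefore costs $O(w+K)$ arithmetic operations. The test never reads the state of the loop.

## 5 CASE STUDY: AN EXACT IMITATION

The following example explains the term $m$. Each of $J$ configurations is visited once in each of the first three blocks. Independently for each configuration, its behavior is drawn as follows.

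| Probability | Change without feedback | Feedback without change |
|---|---|---|
| $1/9$ | Success probability moves from $1$ to $1/2$; visited in the second half | Success probability stays $1$; not visited again |
| $8/9$ | Success probability stays $1/2$; not visited again | Success probability stays $1/2$; visited in the second half only after outcomes $111$ |

In both columns, with probability $1/9$ the configuration shows $111$ and then fair bits in the second half. Otherwise it is not visited again, and each of the eight first-half strings occurs with probability $1/9$. The two laws are identical.

The left column has evidence of order $J$. The right column has no change and uses $O(J)$ bits of memory.

## 6 CONCLUSION

The cost of pooling time series segments is governed by the memory of the feedback loop through the target. This memory adds to the usual $\sqrt K$ fluctuation until the total reaches order $K$. One linear-time test attains both this boundary and the minimax window length. Limitations are discussed in Appendix D.

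---

# Supplementary Materials

## Appendix Outline

Appendices A, B and C prove Theorems 4.1, 4.2 and 4.3, respectively. Appendix D discusses limitations.

## A Upper Bound

**Lemma A.1.** *For bounded $\mathcal F_{t-1}$-measurable $a_t$,*
$$\mathbb E\exp\sum_t\big[a_t(Y_t-p_t(Z_t))-a_t^2/8\big]\le1.$$

*Proof.* Apply Hoeffding's lemma conditionally at each time. ∎

Let $\mathcal G$ be generated by the initial values and all noises of components other than $Y$ and its descendants. Let $\sigma_b$ be the last $\tau$ values of the loop at the end of $I_b$, with $\sigma_0$ taken just before $I_1$. Write $O_b=(Z_t,Y_t)_{t\in I_b}$. Let $\mathcal S$ be generated by $\mathcal G$ and $\sigma_0,\dots,\sigma_6$, and put $\mu=m+L$.

**Lemma A.2.** *Given $\mathcal S$, the blocks $O_1,\dots,O_6$ are independent. On an $\mathcal S$-measurable event of probability at least $1-6e^{-L}$, every $b$ and every function $F\ge0$ satisfy*
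$$\mathbb E[F(O_b)\mid\mathcal S]\le e^{\mu}\,\mathbb E[F(O_b)\mid\mathcal G,\sigma_{b-1}].$$

*Proof.* The components other than $Y$ and its descendants form a set closed under taking parents, so their trajectories are $\mathcal G$-measurable. Every parent of $Y$ or of a loop member is an ancestor of $Y$. It is therefore either in that set or in the loop.

Hence, given $\mathcal G$, the pair $(O_b,\sigma_b)$ is a function of $\sigma_{b-1}$ and fresh noises. Given $\mathcal G$ and $\sigma_0$, the joint law factors as $\prod_bQ_b(\sigma_{b-1};O_b,\sigma_b)$.

Conditioning on the states gives the product of the laws $Q_b(\sigma_{b-1};\cdot,\sigma_b)/r_b$, where $r_b=\sum_oQ_b(\sigma_{b-1};o,\sigma_b)$. There are at most $2^m$ states, so $\Pr(r_b<2^{-m}e^{-L})\le e^{-L}$. Outside these six events, $1/r_b\le e^\mu$. ∎

Multiplying a tail bound directly by $e^{O(\mu)}$ would lead to a threshold of order $\sqrt{H\mu}+\mu$. The next lemma does better because independence survives the conditioning.

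**Lemma A.3.** *Let $\xi,\eta\in\mathbb R^H$ be independent. Suppose that $\mathbb Ee^{\langle a,\xi\rangle}$ and $\mathbb Ee^{\langle a,\eta\rangle}$ are at most $e^{\mu+|a|^2/8}$ for all $a$. Then*
$$\Pr\big(\langle\xi,\eta\rangle\ge2\mu+L+\sqrt{HL/6}\big)\le e^{-L}.$$

*Proof.* Let $y$ be the threshold, let $f=\mathbf 1\{\langle\cdot,\cdot\rangle\ge y\}$, and let $\beta=\mathbb Ef(\xi,\eta)$. Fix $v\in(0,1]$ and put $r=\lceil1/v\rceil$, so that $1\le rv\le2$.

Take $r$ independent copies of each vector. Two applications of Jensen's inequality give
$$\mathbb E\prod_{k,l\le r}f(\xi^k,\eta^l)\ge\Big(\mathbb E\prod_{k\le r}f(\xi^k,\eta)\Big)^r\ge\beta^{r^2}.$$
Thus the sums $\xi^+=\sum_k\xi^k$ and $\eta^+=\sum_l\eta^l$ satisfy $\langle\xi^+,\eta^+\rangle\ge r^2y$ with probability at least $\beta^{r^2}$.

For an independent standard Gaussian vector $g$,
$$
\begin{aligned}
\mathbb Ee^{v\langle\xi^+,\eta^+\rangle}
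&\le e^{r\mu}\,\mathbb Ee^{rv^2|\eta^+|^2/8}
=e^{r\mu}\,\mathbb Ee^{(v\sqrt r/2)\langle g,\eta^+\rangle}\\
&\le e^{2r\mu}\,\mathbb Ee^{r^2v^2|g|^2/32}
=e^{2r\mu}(1-r^2v^2/16)^{-H/2}
\le e^{2r\mu+Hr^2v^2/24}.
\end{aligned}
$$
Apply Markov's inequality, take logarithms and divide by $r^2$. Since $1/r\le v$,
$$\log\beta\le-v(y-2\mu)+Hv^2/24.$$
The choice $v=\min\{1,\sqrt{24L/H}\}$ makes the right side at most $-L$. ∎

### Proof of Theorem 4.1

**Case $m\le K$.** Fix a pilot $b$. For a working block $c$ with mechanism $p^{(c)}\in\{p,q\}$, define coordinatewise
$$\xi_c=\frac{S_c-p^{(c)}M_c}{\sqrt\nu},\qquad u_c=\frac{M_c}{\nu}\in[0,1],\qquad\theta=\sqrt\nu\,\Delta.$$
Then
$$U_b=\sum_z(\xi_iu_j-\xi_ju_i+\theta u_iu_j)(\xi_{i'}u_{j'}-\xi_{j'}u_{i'}+\theta u_{i'}u_{j'}).$$
Expanding gives three kinds of terms:

- the signal $G_b=\sum_z\theta^2u_iu_{i'}u_ju_{j'}\ge0$;
- four bilinear terms $\pm\sum_z\xi_c\xi_{c'}u_du_{d'}$, where $c,c',d,d'$ are the four distinct working blocks;
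- four linear terms $\pm\sum_z\theta\,\xi_c\prod_{d\ne c}u_d$.

Condition on $\mathcal S$, within the event of Lemma A.2, and on $O_b$. Now $\nu$ is fixed, and the working blocks are independent with the same laws as given $\mathcal S$.

Fix $a\in\mathbb R^K$. Apply Lemma A.1 to block $c$ run from $\sigma_{c-1}$ with $\mathcal G$ fixed, placing weight $a_z/\sqrt{\nu(z)}$ on the first $\nu(z)$ visits to $z$. By Lemma A.2, under our conditioning,
$$\mathbb E\exp\Big(\langle a,\xi_c\rangle-\tfrac18\sum_za_z^2u_c(z)\Big)\le e^\mu.\tag{1}$$
In particular, $\mathbb Ee^{\langle a,\xi_c\rangle}\le e^{\mu+|a|^2/8}$.

For a bilinear term, condition also on $O_d,O_{d'}$. The weights $u_du_{d'}$ lie in $[0,1]$ and have at most $H$ nonzero coordinates. Apply Lemma A.3 on these coordinates to $\xi_c$ and $\pm u_du_{d'}\xi_{c'}$. The term has absolute value at most $h/4$, except with probability $2e^{-L}$.

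For a linear term, condition on the other three working blocks. The term is $\langle a,\xi_c\rangle$ for a fixed $a$ with $\sum_za_z^2u_c(z)\le G_b$. By (1) applied to $-a$, it is at least $-G_b/8-\mu-L$, except with probability $e^{-L}$.

Over all six pilots, the total failure probability is at most $(6+6\cdot12)e^{-L}<\delta$. Work outside these failures.

If $p=q$, then $\theta=0$, so every $U_b\le h$. In general,
$$U_b\ge G_b/2-h-4(m+2L)\ge G_b/2-2h.$$

We claim that $\sum_bG_b\ge\mathcal E$. Take $z$ with $N_*(z)\ge1$. If $N_1(z)=0$ or $N_6(z)=0$, use that block as pilot. Its working blocks are $2,3,4,5$. Otherwise use a block minimizing $N_b(z)$. In each case $\nu(z)=N_*(z)$ and all four $u_c(z)$ equal $1$. So $z$ contributes $N_*(z)\Delta_z^2$ to that $G_b$, which proves the claim.

Consequently the test rejects whenever $\mathcal E>36h$.

**Case $m>K$.** Under the null, put $a=4(\bar y_{b-1}(z)-p(z))$, which is known before $I_b$ begins. Then
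$$g_b(z,p(z))=\sum_{t\in I_b:\,Z_t=z}\big[a(Y_t-p(z))-a^2/8\big].$$
There are $3^K$ ways to choose one of $0$, $g_3(z,p(z))$ and $g_5(z,p(z))$ for each $z$. Applying Lemma A.1 to each choice gives $\mathbb Ee^V\le3^K$. The level is therefore at most $e^{-L}$.

For the power, generate the outcomes at $z$ in $I_b$ by reading successive entries of an infinite IID Bernoulli sequence. Use independent sequences for different $(b,z)$. This leaves the law of the process unchanged.

For $\Delta_z\ne0$ and $2\le b\le5$, let $B_{b,z}$ be the last index at which the running mean of the sequence is more than $|\Delta_z|/8$ from its expectation. Set it to zero if there is no such index. Hoeffding's lemma and Ville's inequality give
$$\Pr(B_{b,z}\ge k)\le2e^{-k\Delta_z^2/32},\qquad\text{hence}\qquad\mathbb Ee^{\Delta_z^2B_{b,z}/64}\le3.$$
By independence, $\sum_{b,z}\Delta_z^2B_{b,z}\le64(4K\log3+L)$, except with probability $e^{-L}$.

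Suppose $N_*(z)>\sum_bB_{b,z}$. Then all four inner means are accurate to within $|\Delta_z|/8$. Every $r$ is at least $|\Delta_z|/2$ from $p(z)$ or from $q(z)$, so
$$\max\{g_3(z,r),g_5(z,r)\}\ge2N_*(z)\big(\tfrac9{64}-\tfrac4{64}\big)\Delta_z^2.$$
All other terms of $V$ are nonnegative. Therefore
$$V\ge\tfrac5{32}\Big(\mathcal E-\sum_{b,z}\Delta_z^2B_{b,z}\Big)\ge\tfrac5{32}\mathcal E-44K-10L,$$
and the test rejects whenever $\mathcal E\ge300(K+L)$.

If $\min(m,K)\le w$, the evidence required in either case is below $500\rho$. Otherwise $\mathcal E\le w<\rho$, and the power statement is vacuous. ∎

## B Lower Bound

Let $B_p^a$ be the law of $a$ independent Bernoulli($p$) bits. Let $P_{a,b}(p,q)=B_p^a\otimes B_q^b$. This describes a segment with $a$ visits in the first half and $b$ in the second.

Suppose that $0<q<1$, $p\le2q$ and $1-p\le2(1-q)$. Define a law $F_{a,b}(p,q)$ as follows. Draw $x\sim B_q^a$ and accept it with probability
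$$\frac{B_p^a(x)}{2^aB_q^a(x)}\le1.$$
On acceptance, draw a second string from $B_q^b$. Otherwise leave the second string empty. The mechanism is $q$ throughout, and only the visits depend on the outcomes.

**Lemma B.1.**
$$P_{a,b}(p,q)+2^aP_{a,0}(q,q)=2^aF_{a,b}(p,q)+P_{a,0}(p,p).$$

*Proof.* The accepted part of $2^aF_{a,b}(p,q)$ is $P_{a,b}(p,q)$. Its rejected part is $2^aP_{a,0}(q,q)-P_{a,0}(p,p)$. ∎

A *plan* specifies a constant mechanism, a first-half schedule of configurations, and a set of *monitored* first-half times. It also specifies the second-half schedule as a function of the monitored outcomes. Random acceptance decisions give mixtures of plans, by drawing their random numbers in advance.

**Lemma B.2.** *Consider a plan on $K'$ configurations with at most $k$ monitored times, none of them the last time of the first half. It is realized by a mixture of null models with components $(Y,W,R)$, with $Z_t=W_{t-1}$ and memory at most $1+\log_2K'+k$. Under the mixture, the $R_t$ are IID uniform on $\{0,1\}^k$ and independent of $(Y,W)$.*

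*Proof.* Let $r_t\in\{0,1\}^k$ list the monitored outcomes up to time $t-1$, padded with zeros. Fix keys $\kappa_t\in\{0,1\}^k$ as part of the mechanisms, and set $R_t=r_t\oplus\kappa_t$.

Both $R_t$ and the next scheduled configuration $W_t$ are functions of $(R_{t-1},Y_{t-1})$. This defines a model with $\tau=1$. Mixing over independent uniform keys gives the last claim. ∎

Whenever we use this lemma, the alternatives also contain a component $R$ of pure uniform noise. Observing $R$ then gives no information. The unused values $Y_0$ and $W_{6w}$ are fixed constants. Spare times are assigned to a *filler* configuration with $p=q=1/2$.

### Proof of Theorem 4.2

It suffices to obtain each term of $\rho$ separately. Put $L_0=\log(1/\delta)$, which is comparable to $L$.

The first two constructions are the standard second-moment ones. If a mixture of alternatives has likelihood ratio $\Lambda$ against a null with $\mathbb E_0\Lambda^2\le\delta^{-1/2}$, then Cauchy–Schwarz bounds its average power by $\delta^{1/4}\le1/2$. In both constructions the null is $p=q\equiv1/2$.

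**The term $L$.** Use one configuration, with $p=1/2$, $q=1/2+\varepsilon$ and $\varepsilon^2=L_0/(24w)$. Then $\mathbb E_0\Lambda^2=(1+4\varepsilon^2)^{3w}\le\delta^{-1/2}$ and $\mathcal E=L_0/24$.

**The term $\sqrt{HL}$.** We may assume $H\ge L$. Visit $H-1$ configurations once per block. Let $p(z)=1/2$ and $q(z)=1/2\pm\varepsilon$, with independent fair signs and $\varepsilon^4=L_0/(256H)$. Then
$$\mathbb E_0\Lambda^2=(1+48\varepsilon^4)^{H-1}\le\delta^{-1/2},\qquad\mathcal E\ge\sqrt{HL_0}/32.$$

**The term $\min(m,H)$.** We may assume $\min(m,H)\ge320$. Let $J=\lfloor\min(m,H)/5\rfloor$. For $z\le J$, reserve position $z$ of each block for configuration $z$. Lemma B.1 gives
$$\tfrac19P_{3,3}(\tfrac34,\tfrac12)+\tfrac89P_{3,0}(\tfrac12,\tfrac12)=\tfrac89F_{3,3}(\tfrac34,\tfrac12)+\tfrac19P_{3,0}(\tfrac34,\tfrac34).$$

Drawing each configuration independently from the left side gives a mixture of models without feedback. Drawing from the right side gives, by Lemma B.2, a mixture of nulls with memory at most $1+\log_2(J+1)+3J\le m$. The observed laws coincide, so the average rejection probability is at most $\delta$.

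On the left, the number of changed configurations is $\mathrm{Bin}(J,1/9)$. By Chebyshev's inequality, it is at least $J/18$ with probability at least $1-32/J\ge1/2$. Some model therefore has deterministic evidence at least $J/288$ and power at most $2\delta$. ∎

The other mechanisms in these constructions depend on time. Adding a deterministic counter as a parent makes them time-invariant. The counter is outside the loop, so the memory is unchanged. The same applies in Appendix C.

## C Minimax Window Length

### Proof of Theorem 4.3(a)

Since $\psi\ge1/D\ge\ell$, the number $w'=\lfloor(w-1)/\ell\rfloor$ is at least $w/(2\ell)\ge C/2$.

In a block starting at $t_0$, inspect the times $t_k=t_0+k\ell$ for $1\le k\le w'$. Using auxiliary randomness, retain a visit $Z_{t_k}=z$ with probability
$$\omega_z/\Pr(Z_{t_k}=z\mid\mathcal F_{t_{k-1}-1}).$$
Given all earlier trials, each trial retains $z$ with probability $\omega_z$. The trials are thus IID, within and across blocks.

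Extend each block's trials to an infinite IID sequence, and use an independent $\mathrm{Poi}(w'/2)$ number of them. Except with probability $12/w'$, all six numbers are at most $w'$. The counts $N_b(z)$ then dominate independent Poisson variables with means $\lambda_z=w'\omega_z/2$, and
$$x:=\sum_z\lambda_z\Delta_z^2\ge wD/4.$$

Suppose first that configurations with $\lambda_z\ge1000$ contribute at least $x/2$. For each of them, Chebyshev's inequality shows that all six Poisson counts are at least $\lambda_z/2$, except with probability $0.024$. Markov's inequality for the weight of the failures gives $\mathcal E\ge x/8$, except with further probability $0.048$.

Otherwise, let $Q$ be the sum of $\Delta_z^2$ over the $z$ with $\lambda_z<1000$ whose four inner Poisson counts are positive. Using $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and Hölder's inequality,
$$\mathbb EQ\ge1001^{-4}\sum_{\lambda_z<1000}(\lambda_z\Delta_z^2)^4\ge\frac{(x/2002)^4}{K^3}.$$
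Also $\operatorname{Var}Q\le\mathbb EQ$. Hence $\mathcal E\ge Q\ge\mathbb EQ/2$, except with further probability $4/\mathbb EQ$.

Now $w\ge C\psi$ implies $wD\ge C\max\{\sqrt K,\min(m,K)\}$. It also implies
$$(wD)^4/K^3\ge C^{7/2}\max\{\sqrt H,\min(m,K)\}.$$
Here $w\ge CK^{7/8}/D$ yields the bound with $\sqrt K$, and $w\ge CK^{6/7}/D^{8/7}$ yields it with $\sqrt w$.

For large $C$, it follows that $\mathcal E\ge500\rho$ with probability at least $0.9$. Theorem 4.1 completes the proof. ∎

### Proof of Theorem 4.3(b)

If $K$ is below a fixed constant $K_0$, then $\psi\le2K_0/D$. Use one configuration, with $p=1/2$ and $q=1/2+\sqrt D$. Its $\chi^2$ divergence from the null is $(1+4D)^{3w}-1$, which is small for small $c$. From now on, $K\ge K_0$ with $K_0$ large.

**Poissonization.** Configuration $K$ is the filler. Give each $z<K$ an independent random $2\times2$ matrix of rates. Rows correspond to halves, and columns to the outcomes $1$ and $0$. In each half, draw configurations IID, choosing $z$ with probability equal to its row sum divided by $3w$. Draw its outcome in proportion to that row.

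Let $s$ be the sum of all rates divided by $3w$. If $s>1$, substitute any fixed model from the relevant hypothesis.

In the *Poisson experiment*, the four counts of each $z$ are instead independent Poisson variables with the given rates. The visits are placed uniformly at random in their halves, and an overflow is recorded as a failure. The two experiments agree given the number of non-filler visits in each half. We have $d_{\rm TV}(\mathrm{Bin}(N,u),\mathrm{Poi}(Nu))\le u$ (Barbour and Hall, 1984), so their total variation distance is at most $\mathbb Es$.

**Matching three moments.** Following the finite-difference construction of Canonne et al. (2018), put
$$A_j=\frac1{12}\begin{pmatrix}1+j&2\\4&5-j\end{pmatrix},\qquad p_j=\frac{1+j}{3+j},\quad q_j=\frac4{9-j},\qquad 0\le j\le4.$$
For odd $j$ we have $p_j=q_j$. For even $j$ we have $|p_j-q_j|\ge1/35$, and Lemma B.1 applies to $(p_j,q_j)$. Every row sum is at least $1/4$.

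Let $\pi_0$ be uniform on $\{1,3\}$. Let $\pi_1$ give weights $1/8,6/8,1/8$ to $0,2,4$. Under the rates $\lambda A_j$, a table $x$ of counts has probability $e^{-\lambda}\lambda^{|x|}A_j^x/x!$, in multi-index notation. This is a polynomial in $j$ of degree at most $|x|$. Since $\pi_1-\pi_0$ is a fourth difference,
$$\text{the two mixtures agree on all tables with }|x|\le3.\tag{2}$$

Set $\lambda=a_0wD/K$ with $a_0=60000$, and let $D_0=1/(100a_0)$. Since $\psi\le2K/D$, a small $c$ ensures $\lambda\le1/2$.

In both alternatives below, each $z<K$ receives rates $\lambda A_j$ with $j$ even with probability at least $1/3$. With probability at least $0.99$, at least $K/4$ configurations do so. The model is then $D$-separated with $\ell=1$, because
$$\frac K4\cdot\frac{\lambda}{12w}\cdot\frac1{35^2}\ge D.$$

**When the first term of $\psi$ is the larger.** This case needs no feedback and adapts the argument of Canonne et al. With probability $\gamma=\min\{1/2,w/(200K)\}$, give $z$ the all-ones matrix. Otherwise give it $\lambda A_j$, with $j\sim\pi_0$ under the null and $j\sim\pi_1$ under the alternative. Then $\mathbb Es\le0.01$.

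By (2), the $\chi^2$ divergence for one configuration is at most
$$\frac{e^4}{\gamma}\sum_{|x|\ge4}\frac{\lambda^{2|x|}}{x!}=O(\lambda^8/\gamma).$$
Moreover,
$$K\lambda^8/\gamma=a_0^8\max\{2(wD)^8/K^7,\ 200w^7D^8/K^6\},$$
which is arbitrarily small for small $c$. The Poisson experiments are then within total variation distance $0.1$. The two error probabilities of any test sum to at least $1-0.1-0.02-0.01>1/2$.

**When the second term of $\psi$ is the larger.** Here $m\ge K^{3/7}$. Thus $k=\lfloor m/2\rfloor$ satisfies $1+\log_2K+k\le m$. For small $c$,
$$K\lambda^4\le(2a_0c)^4m\le k/200.$$

Let $\alpha_j,\beta_j$ be the row sums of $\lambda A_j$. To define the alternative, draw $j\sim\pi_1$ for each $z<K$.

- With probability $1/3$, use the rates $\lambda A_j$.
- Otherwise make $z$ a *decoy*, with visit rate $2\alpha_j$ in the first half, rate zero in the second, and constant mechanism $q_j$.

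Again $\mathbb Es\le0.01$. In the Poisson experiment, the pair of outcome strings at $z$ has law
$$\sum_{j,a,b}v_{jab}P_{a,b}(p_j,q_j)+\sum_{j,a}\tfrac23\pi_1(j)\mathrm{Poi}_{2\alpha_j}(a)P_{a,0}(q_j,q_j),\tag{3}$$
where $v_{jab}=\frac13\pi_1(j)\mathrm{Poi}_{\alpha_j}(a)\mathrm{Poi}_{\beta_j}(b)$.

We rewrite (3) using only constant mechanisms. By (2), the part of the first sum with $a+b\le3$ is unchanged when $\pi_1$ is replaced by $\pi_0$.

For each term with $a+b\ge4$, take mass $2^av_{jab}$ from the matching decoy term and apply Lemma B.1. There is enough decoy mass because
$$2^a\mathrm{Poi}_{\alpha_j}(a)=e^{\alpha_j}\mathrm{Poi}_{2\alpha_j}(a)\le2\,\mathrm{Poi}_{2\alpha_j}(a).$$
Thus (3) is exactly a mixture of laws $P_{a,b}(r,r)$ and feedback laws $F_{a,b}(p_j,q_j)$. The latter have weights $2^av_{jab}$ and occur only for $a+b\ge4$.

Only the feedback laws require monitoring. The expected number of monitored visits per configuration is at most
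$$\frac13\sum_{r\ge4}\frac{r(2\lambda)^r}{r!}\le2\lambda^4.$$

Draw a mixture component independently for each $z$. In each half, list the required visits, pad the list with the filler, and apply a uniform permutation drawn in advance. This gives a mixture of plans that reproduces the Poisson experiment. Lemma B.2 realizes it within $\mathcal M(K,m)$ unless one of the following occurs:

- More than $k$ visits are monitored. This has probability at most $2K\lambda^4/k\le0.01$.
- A half overflows. This has probability at most $\mathbb Es\le0.01$.
- The last first-half visit is not the filler. This also has probability at most $\mathbb Es\le0.01$.

If the failure is determined by the plan, substitute any null model. If the second half overflows, truncate its list. The resulting mixture of nulls is within total variation distance $0.04$ of the mixture of alternatives. The error probabilities of any test therefore sum to at least $0.95$. ∎

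## D Limitations

**Known parents.** We take the union parent set as given. A superset is allowed if its members are counted as parents when computing $K$ and $m$. Errors from causal discovery are not analyzed.

**Outcomes and distance.** For a larger target domain, the test applies to the indicator of each value, with constants that depend on the domain size. We do not claim optimal dependence on that size, or optimality in Pearson divergence for very rare outcomes.

**Worst-case mechanisms.** The lower bounds use complex mechanisms, some of them deterministic. Additional restrictions on the null, such as rapid mixing of the loop, may lower the cost of memory.

**Constants.** The thresholds are explicit but conservative. No simulations were run.
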